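\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ED}{\mathbf{E}_D}
\newcommand{\EG}{\mathbf{E}_G}
\newcommand{\EC}{\mathbf{E}_C}
\newcommand{\kk}{\Delta t}
\newcommand{\HH}{\bar{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\disc}{\operatorname{disc}}

\begin{document}

\title{Dithered rounding and the optimal accumulation rate of round-off
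  errors in time-stepping for ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In the a~posteriori estimate of Kehlet and Logg, round-off errors of
  size $\eps$, modelled as independent, accumulate to $\eps\kk^{-1/2}$.
  For non-stiff equations with $s$ bounded derivatives, Lipschitz in the
  state, we construct a dithered fixed-point rounding that replaces this
  term by $\eps\max\{\kk,\eps^{1/(s+1)}\}^{-1/2}$, which stays bounded as
  $\kk\to0$. It applies to general single-step methods, stores no
  compensation vector, and needs no statistical hypothesis on the errors.
  For $s=1$ only the rounding thresholds change; for $s\ge2$ each step
  also uses derivatives of the right-hand side and guard digits. We
  further prove that the new rate is optimal up to a constant factor: no
  marching scheme with the same storage, however it encodes or randomises
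  its state, does better in the worst case over small time-dependent
  perturbations, of this regularity, of a given smooth problem.
\end{abstract}

\section{Introduction}

This paper concerns the initial value problem
\begin{equation} \label{eq:ode}
  \begin{split}
    \dot{u}(t) &= f(u(t),t), \quad t \in (0,T], \\
    u(0) &= u_0,
  \end{split}
\end{equation}
with $f:\real^N\times[0,T]\to\real^N$. For an integer $s\ge1$, we write
$f\in\FF_s(K)$ if $f$ is of class $C^s$ and all its partial derivatives of
orders $0,\dots,s$ are bounded by $K$ and $K$-Lipschitz in $u$. The problem
is solved by a single-step method whose state is stored with absolute
precision $\eps$ between steps. We ask how small the accumulated round-off
error can be made.

Dual problems have long been used to express the global error through local
errors and stability factors \cite{EEHJ,Estep,CaoPetzold}. Kehlet and Logg
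\cite{KL} added round-off to this framework. They bound its contribution by
a stability factor times $\eps/\kk$ in the worst case, and times
$\eps/\sqrt{\kk}$ in root mean square if the local errors are independent
random signs. Statistical models of this kind go back at least to Henrici
\cite{Henrici}; see also \cite{Li,MosbachTurner}. Stochastic rounding makes
square-root accumulation rigorous; see \cite{CrociGiles} for the heat
equation and \cite{Survey} for a survey. The usual remedy for the growth as
$\kk\to0$ is compensated summation \cite{Kahan} or a two-word state
\cite{Barad}, and both double the storage.

At fixed storage one can still choose the rounding thresholds. Evenly spread
thresholds were proposed by Wu \cite{Wu} and applied to quantised
recurrences by Khilar \cite{Khilar}. The latter proves a logarithmic error
bound for a constant increment, and claims none for varying increments. In
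the other direction, memory lower bounds are known for summing a stream of
bits, both on average \cite{BGW} and in the worst case \cite{Wang}. We treat
increments that vary and depend on the earlier rounding errors, and obtain
upper and lower bounds for \eqref{eq:ode} that match in both $\eps$ and
$\kk$. We are not aware of an earlier result of this kind.

\section{Main result}

For a method of order $r$ with step size $\kk$, the estimate of \cite{KL}
has the form
\begin{equation} \label{eq:old}
  \EE \sim S_D \|U(0)-u(0)\| + S_G\,\kk^r + S_{C_2}\frac{\eps}{\sqrt{\kk}}.
\end{equation}
Let $f\in\FF_s(K)$ with $s\le r$, let $\eps$ be small, and round as in
\eqref{eq:scheme} below. Theorem~\ref{th:estimate} then gives
\begin{equation} \label{eq:new}
  |\EE| \lesssim S_D \|U(0)-u(0)\| + S_G\,\kk^r
  + S_{C_2}\frac{\eps}{\sqrt{\HH}},
  \qquad \HH=\max\{\kk,\eps^{1/(s+1)}\},
\end{equation}
in root mean square, up to two explicit remainders that are of lower order
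for fixed $T$. Here $T$ is the end of a block of steps of total length
comparable to $\HH$. The worst-case term $\eps/\kk$ likewise becomes
$\eps/\HH$. With a constant depending on $T$ in place of the stability
factors, the same bounds hold at all nodes and for all $r,s\ge1$
(Corollary~\ref{cor:uniform}).

The round-off term in \eqref{eq:new} thus never exceeds the order
$\eps^{(2s+1)/(2s+2)}$, however small the step. By comparison,
\eqref{eq:old} is at best of order $\eps^{2r/(2r+1)}$, and only near one step
size. For Euler's method with $s=1$, the exponent improves from $2/3$ to
$3/4$ with no additional evaluation of $f$.

Theorem~\ref{th:lower} shows that $\eps/\sqrt{\HH}$ for randomised schemes,
and $\eps/\HH$ for deterministic ones, are the best possible rates. It covers
every scheme that carries $N\log_2(1/\eps)+O(1)$ bits between steps and sees
$f$ only on the current time interval. The error there is the worst case over
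an open set of initial values and an $\FF_s$-neighbourhood of any smooth
right-hand side with bounded derivatives.

\section{Error analysis}
\label{sec:analysis}

Let $f\in\FF_s(K)$. We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for
the maximum norm, and $\varphi_{t,t'}(x)$ for the value at time $t$ of the
solution that equals $x$ at time $t'$. On a partition $0=t_0<\dots<t_M=T$
with steps $\kk_m\le1$, the method is given by maps $\Psi_m$ satisfying
\begin{equation} \label{eq:method}
  \Lip(\Psi_m-\id)\le K\kk_m, \qquad
  \|\Psi_m(x)-\varphi_{t_m,t_{m-1}}(x)\|\le K\kk_m^{r+1}
  \quad (x\in\real^N),
\end{equation}
for some $r\ge1$. After enlarging $K$, this holds for any Runge--Kutta method
of order $r$ when $f\in\FF_r$ and the steps are small enough. In this
section, $C$, $C_1$ and $\eps_0\le1/2$ are positive constants depending only
on $N$, $s$ and $K$, and $0<\eps\le\eps_0$. In particular, they do not depend
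on $T$, $r$ or the partition.

We group the steps into \emph{blocks} with end points $0=T_0<\dots<T_J=T$.
Let $U_m=U(t_m)$ be the computed values. Put $U^j=U(T_j)$ and
$v^j=\varphi_{T_j,T_{j-1}}(U^{j-1})$, and let $V^j$ be the result of applying
the steps of block $j$ to $U^{j-1}$ in exact arithmetic. The round-off error
of the block is
\[
  \rho_j=U^j-V^j.
\]

Fix a unit vector $z_T$. For $x\in\real^N$, let $z_j(x)$ be the value at
$T_j$ of the solution of the \emph{dual problem}
\begin{equation} \label{eq:dual}
  \begin{split}
    -\dot z(t) &= \frac{\partial f}{\partial u}
      (\varphi_{t,T_j}(x),t)^{\top} z(t), \quad t\in[T_j,T), \\
    z(T) &= z_T.
  \end{split}
\end{equation}
The dual solution in \cite{KL} depends on the whole computed trajectory, and
hence on the errors that it multiplies. In contrast, $z_j(V^j)$ is determined
before any rounding in block $j$ takes place. The following representation is
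the classical telescoping argument \cite[Section~II.3]{HNW}, written in dual
form.

\begin{theorem}[Error representation] \label{th:representation}
  Let $\bar z_j(x,y)=\int_0^1 z_j(x+\sigma(y-x))\,\mathrm{d}\sigma$. For any
  computed values, $\inner{z_T}{U(T)-u(T)}=\ED+\EG+\EC$, where
  \begin{gather*}
    \ED=\inner{\bar z_0(u_0,U^0)}{U^0-u_0}, \qquad
    \EG=\sum_{j=1}^J\inner{\bar z_j(v^j,V^j)}{V^j-v^j}, \\
    \EC=\sum_{j=1}^J\inner{\bar z_j(V^j,U^j)}{\rho_j}.
  \end{gather*}
\end{theorem}
\begin{proof}
  Put $\Phi_j(x)=\inner{z_T}{\varphi_{T,T_j}(x)}$. The variational equation
  gives $\nabla\Phi_j=z_j$, so
  $\Phi_j(y)-\Phi_j(x)=\inner{\bar z_j(x,y)}{y-x}$. Since
  $\Phi_j(v^j)=\Phi_{j-1}(U^{j-1})$, the sum of the three terms telescopes to
  $\Phi_J(U^J)-\Phi_0(u_0)$.
\end{proof}

We now construct a rounding for which $\rho_j$ is of size $\eps$ and almost
unbiased, however many steps the block contains. Let block $j$ consist of
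$B_j$ steps of equal size $h_j$, where $B_j$ is a power of two, and put
$H_j=B_jh_j$. The block is \emph{admissible} if $B_j=1$, or if
\begin{equation} \label{eq:admissible}
  H_j^{s+1}\le\eps \quad\text{and}\quad H_jh_j^r\le\eps.
\end{equation}
All blocks are assumed admissible from now on.

The thresholds form a van der Corput sequence with a random shift, as in
\cite{CP}. Let $\omega_1,\omega_2,\dots$ be independent and uniform on
$[0,1)$. The $i$th step of block $j$ uses, for all components, the threshold
\begin{equation} \label{eq:threshold}
  \theta=\bigl(\omega_j+\mathrm{rev}(i-1)/B_j\bigr)\bmod 1,
\end{equation}
where $\mathrm{rev}$ reverses the $\log_2B_j$ binary digits of its argument.

Inside a block, we round in coordinates in which solutions are nearly
straight lines. This is in the spirit of Encke's method in celestial
mechanics \cite{Battin}, which integrates the deviation from a periodically
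renewed reference orbit. Let $f_1=f$ and
$f_{k+1}=\partial_tf_k+(\partial_uf_k)f$, so that $v^{(k)}(t)=f_k(v(t),t)$ for
every solution $v$. The functions $f_1,\dots,f_{s+1}$ are bounded by $C$ and
$C$-Lipschitz in $u$. On block $j$, define
\begin{equation} \label{eq:chart}
  p(x,t)=-\sum_{k=2}^s\frac{k-1}{k!}\,(T_{j-1}-t)^kf_k(x,t).
\end{equation}
Set $\chi_m=\id+p(\cdot,t_m)$ if $t_m$ is interior to a block, and
$\chi_m=\id$ if it is an end point. For small $\eps_0$ we have
$\Lip(\chi_m-\id)\le C\eps^{2/(s+1)}\le1/2$, so $\chi_m$ has a $2$-Lipschitz
inverse.

Starting from $Y_0=U_0\in\eps\ZZ^N$, the scheme is
\begin{equation} \label{eq:scheme}
  Y_m=\eps\left\lfloor
    \frac{\chi_m(\Psi_m(U_{m-1}))+\beta_m}{\eps}+\theta_m
  \right\rfloor,
  \qquad U_m=\chi_m^{-1}(Y_m),
\end{equation}
with the floor taken componentwise. Apart from the step counter and the
scalar shift, which do not depend on the problem, only $Y_m\in\eps\ZZ^N$ is
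carried to the next step. The vector $\beta_m$ collects the arithmetic errors
made within the step. For a step in block $j$, it may be any measurable
function of $\omega_1,\dots,\omega_j$ such that
\begin{equation} \label{eq:beta}
  \|\beta_m\|\le K\kk_m\,\eps.
\end{equation}

\begin{remark}
  For $s=1$ we have $\chi_m=\id$, and \eqref{eq:scheme} is stochastic
  rounding with the thresholds \eqref{eq:threshold} in place of independent
  ones. Condition \eqref{eq:beta} then asks that the slope
  $(\Psi_m(x)-x)/\kk_m$ be accurate to $O(\eps)$. For $s\ge2$, one must also
  evaluate and invert $\chi_m$. This uses derivatives of $f$ up to order
  $s-1$, and about $\log_2(1/\kk_m)$ guard bits in quantities that are
  discarded at the end of the step.
\end{remark}

We first record a standard discrepancy bound for constant increments, in a
form that remains useful when the increments are much smaller than $\eps$.

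\begin{lemma} \label{lem:dither}
  Let $\theta_1,\dots,\theta_B$ be the thresholds of a block with
  $B=2^\ell$ steps, and put
  $\disc_n(a)=\sum_{i=1}^n(\floor{a+\theta_i}-a)$ for $a\in\real$. For every
  value of the shift,
  \[
    |\disc_{B-1}(a)|\le2, \qquad
    |\disc_n(a)|\le3+\log_2(1+B|a|) \quad (n\le B).
  \]
\end{lemma}
\begin{proof}
  Call $\{q2^k+1,\dots,(q+1)2^k\}$ a group of length $2^k$. Its thresholds are
  the numbers $(l+\omega')/2^k$, $0\le l<2^k$, for some $\omega'\in[0,1)$. By
  Hermite's identity, the sum of $\floor{a+\theta_i}$ over the group is
  $\floor{2^ka+\omega'}$. Each group therefore contributes at most one in
  modulus. Taking the whole block and removing its last step gives the first
  bound.

  Let $k_0$ be the largest $k\in\{1,\dots,\ell\}$ with $2^k|a|\le1$, or $0$ if
  there is none. The binary expansion of $n$ splits $\{1,\dots,n\}$ into at
  most $\ell-k_0+1$ groups and an initial part of a group of length
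  $2^{k_0}$. This last part is empty if $k_0=0$. Otherwise, since each
  $\floor{a+\theta_i}$ vanishes or has the sign of $a$, the sums of
  $\floor{a+\theta_i}$ and of $a$ over it both lie in $[0,1]$ or both in
  $[-1,0]$. Hence $|\disc_n(a)|\le\ell-k_0+2$. If $k_0<\ell$, then
  $2^{k_0+1}|a|>1$, so $\ell-k_0\le1+\log_2(B|a|)$.
\end{proof}

The actual increments are not constant, and they depend on the shift through
the earlier roundings. We control this feedback by the monotonicity of the
floor function. Let $\Ex_{j-1}$ denote conditional expectation given
$\omega_1,\dots,\omega_{j-1}$.

\begin{lemma}[Round-off error of a block] \label{lem:block}
  For the scheme \eqref{eq:scheme},
  \begin{equation} \label{eq:block}
    \|\rho_j\|\le C\eps, \qquad
    \|\Ex_{j-1}\rho_j\|\le C\eps H_j\log(e/H_j), \qquad
    \|V^j-v^j\|\le CH_jh_j^r.
  \end{equation}
  At each interior node of the block, the computed value is within
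  $C\eps\log(e/H_j)$ of the value obtained from $U^{j-1}$ in exact
  arithmetic. This last bound also holds if the computation stops inside the
  block.
\end{lemma}
\begin{proof}
  Write $B=B_j$, $h=h_j$, and renumber the nodes of the block as
  $t_0,\dots,t_B$. Let $V_0=U_0$, $V_i=\Psi_i(V_{i-1})$ and
  $v(t)=\varphi_{t,t_0}(U_0)$. By \eqref{eq:method} and Gronwall's inequality,
  \begin{equation} \label{eq:local}
    \|V_i-v(t_i)\|\le CH_jh^r,
  \end{equation}
  which contains the third bound in \eqref{eq:block}. Define
  \begin{gather*}
    \alpha_i(x)=\frac{\chi_i(\Psi_i(x))-\chi_{i-1}(x)}{\eps}, \qquad
    a=\frac{hf(U_0,t_0)}{\eps}, \\
    a_i=\alpha_i(V_{i-1}), \qquad
    \tilde a_i=\alpha_i(U_{i-1})+\frac{\beta_i}{\eps}, \qquad
    e_i=\frac{Y_i-\chi_i(V_i)}{\eps}.
  \end{gather*}
  Then $|U_i-V_i|\le C\eps|e_i|$ and $\rho_j=\eps e_B$. Because
  $Y_{i-1}\in\eps\ZZ^N$, the scheme reads
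  $Y_i-Y_{i-1}=\eps\floor{\tilde a_i+\theta_i}$, and so
  \begin{equation} \label{eq:en}
    e_n=\sum_{i=1}^n\bigl(\floor{\tilde a_i+\theta_i}-a_i\bigr).
  \end{equation}
  Assume for now that $B\ge2$, so that \eqref{eq:admissible} holds.

  \emph{Step 1: the increments.} For any solution $y$ of the differential
  equation, differentiating \eqref{eq:chart} gives
  $\frac{\mathrm d}{\mathrm dt}\bigl(y+p(y,t)\bigr)=w(y,t)$, where
  \[
    w(x,t)=\sum_{k=0}^{s-1}\frac{(t_0-t)^k}{k!}f_{k+1}(x,t)
    -\frac{s-1}{s!}(t_0-t)^sf_{s+1}(x,t).
  \]
  The function $w$ is $C$-Lipschitz in $x$. At $x=v(t)$, the sum is the Taylor
  polynomial of $\dot v$ about $t$, evaluated at $t_0$. Hence
  \begin{equation} \label{eq:straight}
    \|w(v(t),t)-f(U_0,t_0)\|\le CH_j^s.
  \end{equation}
  For $i<B$, with $\varphi_i=\varphi_{t_i,t_{i-1}}$, we have
  \[
    \eps\alpha_i(x)=\int_{t_{i-1}}^{t_i}w(\varphi_{t,t_{i-1}}(x),t)\dt
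    +(\Psi_i-\varphi_i)(x)
    +\bigl[p(\Psi_i(x),t_i)-p(\varphi_i(x),t_i)\bigr].
  \]
  The first two terms are $Ch$-Lipschitz in $x$. The bracket is bounded by
  $CH_j^2h^{r+1}\le Ch\eps$. By \eqref{eq:local}, \eqref{eq:straight} and
  \eqref{eq:admissible}, the same formula gives
  $\eps|a_i-a|\le Ch(H_j^s+h^r)\le C\eps/B$. For the last step,
  $\eps\alpha_B=(\Psi_B-\id)-p(\cdot,t_{B-1})$ is $CH_j$-Lipschitz. Using
  \eqref{eq:beta}, we obtain a constant $C_1$ such that
  \begin{equation} \label{eq:increments}
    \begin{gathered}
      |a_i-a|\le C_1/B, \qquad
      |\tilde a_i-a_i|\le C_1h(1+|e_{i-1}|) \quad (i<B), \\
      |\tilde a_B-a_B|\le C_1H_j(1+|e_{B-1}|).
    \end{gathered}
  \end{equation}

  \emph{Step 2: the size of the error.} Put
  $R=2C_1+4+\log_2(2+C_1+K/\eps)$. Since $H_j\le\eps^{1/(s+1)}$, we have
  $R\le C\log(e/H_j)$, and $C_1H_j(1+R)\le1$ if $\eps_0$ is small. We show by
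  induction that $|e_n|\le R$ for $n<B$, starting from $e_0=0$. Suppose that
  this holds for all indices below $n$. Then \eqref{eq:increments} gives
  $|\tilde a_i-a|\le\gamma:=(C_1+1)/B$ for $i\le n$. Thus
  $\floor{\tilde a_i+\theta_i}$ lies between $\floor{a-\gamma+\theta_i}$ and
  $\floor{a+\gamma+\theta_i}$, and \eqref{eq:en} yields, componentwise,
  \begin{equation} \label{eq:sandwich}
    \disc_n(a-\gamma)-2C_1-1\le e_n\le\disc_n(a+\gamma)+2C_1+1.
  \end{equation}
  As $B(|a|+\gamma)\le K/\eps+C_1+1$, Lemma~\ref{lem:dither} gives
  $|e_n|\le R$. This proves the claim about interior nodes, and uses only the
  first $n$ steps.

  For $n=B-1$, \eqref{eq:sandwich} and the first bound of
  Lemma~\ref{lem:dither} give $|e_{B-1}|\le2C_1+3$. Finally,
  $|e_B-e_{B-1}|\le1+|\tilde a_B-a_B|\le2$, so $\|\rho_j\|\le C\eps$.

  \emph{Step 3: the bias.} By Step~2 and \eqref{eq:increments}, there are
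  non-random numbers $\gamma_i$ with $|\tilde a_i-a_i|\le\gamma_i$ and
  $\sum_i\gamma_i\le2C_1H_j(1+R)$. Componentwise,
  \[
    \floor{a_i-\gamma_i+\theta_i}\le\floor{\tilde a_i+\theta_i}
    \le\floor{a_i+\gamma_i+\theta_i}.
  \]
  Given $\omega_1,\dots,\omega_{j-1}$, each $a_i$ is fixed and each $\theta_i$
  is uniform on $[0,1)$. The outer terms therefore have conditional means
  $a_i-\gamma_i$ and $a_i+\gamma_i$. By \eqref{eq:en},
  $|\Ex_{j-1}e_B|\le\sum_i\gamma_i\le CH_j\log(e/H_j)$.

  If $B=1$, then $|\tilde a_1-a_1|\le Kh$ by \eqref{eq:beta}. Hence
  $|e_1|\le1+K$, and Step~3 applies with $\gamma_1=Kh$.
\end{proof}

Inserting Lemma~\ref{lem:block} into the error representation gives our
a~posteriori estimate. Write $[x,y]$ for the segment between $x$ and $y$, and
define the stability factors
\begin{gather*}
  S_D=\|\bar z_0(u_0,U^0)\|, \qquad
  S_G=\sum_{j=1}^JH_j\|\bar z_j(v^j,V^j)\|, \qquad
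  S_C=\sum_{j=1}^JH_j\|z_j(V^j)\|, \\
  S_{C_2}=\Bigl(\sum_{j=1}^JH_j\|z_j(V^j)\|^2\Bigr)^{1/2}, \qquad
  S_L=\sum_{j=1}^JH_j\Lip\bigl(z_j|_{[V^j,U^j]}\bigr).
\end{gather*}
The factor $S_L$ measures nonlinearity. It is finite because $\partial_uf$ is
bounded and Lipschitz in $u$. For a random variable $X$, we write
$\|X\|_{L^2}=(\Ex\|X\|^2)^{1/2}$.

\begin{theorem}[Error estimate] \label{th:estimate}
  Let $f\in\FF_s(K)$ and $\eps\le\eps_0$. Let $U$ be computed by
  \eqref{eq:scheme} on admissible blocks, subject to \eqref{eq:method} and
  \eqref{eq:beta}. Put $\kk=\max_m\kk_m$, $H=\min_jH_j$ and
  \[
    \mathcal R=S_C\,\eps\log(e/H)+S_L\,\eps^2/H.
  \]
  Then the following estimates hold.
  \begin{enumerate}
  \item[(i)] For every value of the shifts,
    \[
      |\ED|\le S_D\|U(0)-u(0)\|, \qquad
      |\EG|\le CS_G\,\kk^r, \qquad
      |\EC|\le C(S_C+\eps S_L)\frac{\eps}{H}.
    \]
  \item[(ii)] In root mean square,
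    \[
      \|\EC\|_{L^2}\le C\|S_{C_2}\|_{L^2}\frac{\eps}{\sqrt H}
      +C\|\mathcal R\|_{L^2}.
    \]
  \item[(iii)] Let $0<\delta\le1/2$ and $\bar S=\max\{1,S_{C_2}\}$. With
    probability at least $1-\delta$,
    \[
      |\EC|\le C\bar S\frac{\eps}{\sqrt H}
      \left(\log\frac{\log_2(2\bar S)}{\delta}\right)^{1/2}+C\mathcal R.
    \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  The bounds on $\ED$ and $\EG$ follow from
  Theorem~\ref{th:representation} and \eqref{eq:block}. Replacing
  $\bar z_j(V^j,U^j)$ by $z_j(V^j)$ changes $\EC$ by at most
  \[
    \sum_{j=1}^J\Lip\bigl(z_j|_{[V^j,U^j]}\bigr)\|\rho_j\|^2
    \le CS_L\,\eps^2/H.
  \]
  Since $\sum_j\|z_j(V^j)\|\,\|\rho_j\|\le CS_C\eps/H$, this proves (i).
  Together with the bias bound in \eqref{eq:block}, it also gives
  \[
    |\EC-\mathcal M_J|\le C\mathcal R, \qquad
    \mathcal M_n=\sum_{j=1}^n\inner{z_j(V^j)}{\rho_j-\Ex_{j-1}\rho_j}.
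  \]
  The vector $V^j$ is a function of $\omega_1,\dots,\omega_{j-1}$. Hence
  $\mathcal M_n$ is a martingale whose increments are bounded by the
  predictable quantities $c_j=C\eps\|z_j(V^j)\|$. With $\mu=C\eps/\sqrt H$, we
  have $\sum_jc_j^2\le\mu^2S_{C_2}^2$. Orthogonality of the increments
  gives (ii).

  By Hoeffding's lemma,
  $\exp(\lambda\mathcal M_n-\frac12\lambda^2\sum_{j\le n}c_j^2)$ is a
  supermartingale for every real $\lambda$. Markov's inequality, optimised in
  $\lambda$, yields
  \[
    \mathbb P\bigl(|\mathcal M_J|\ge2^k\mu x,\ \bar S\le2^k\bigr)
    \le2e^{-x^2/2}, \qquad x>0.
  \]
  For each $k\ge1$, take $x^2=2\log(4k^2/\delta)$. These probabilities sum to
  at most $\pi^2\delta/12<\delta$. Outside the union of the events, use the
  $k$ with $2^{k-1}\le\bar S<2^k$. Then $2^k\le2\bar S$ and
  $\log(4k^2/\delta)\le4\log(k/\delta)$, which proves (iii).
\end{proof}

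\begin{remark}
  On any partition one may take all $B_j=1$. Then $H=\min_m\kk_m$, and
  (i) and (ii) give the rates of \cite[Corollary~1 and Theorem~3]{KL}. With
  independent thresholds, the latter rate cannot be improved. Indeed, for
  Euler's method and $\dot u=\eps/(2\kk)$, the rounding errors are independent
  and equal to $\pm\eps/2$, so the root mean square error is
  $\frac12\eps\sqrt{T/\kk}$. The gain comes from the dependence within a
  block. For uniform steps and $r\ge s$, the longest admissible block has
  $\HH/2\le H\le\HH$, and we obtain \eqref{eq:new}.
\end{remark}

\begin{remark}
  The bounds (i) and (iii) involve only the stability factors of the run at
  hand. These are determined by the data and the computed values $U^j$. Like
  the factors in \cite{KL}, they are defined through exact solutions of
  auxiliary problems, which must be approximated in practice.
\end{remark}

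For uniform steps, we can bound the error at all nodes at once and remove the
restriction $r\ge s$. Use blocks of $B$ steps, where $B$ is the largest
admissible power of two. If $B$ does not divide $M$, the computation simply
stops inside the last block.

\begin{corollary} \label{cor:uniform}
  Let $f\in\FF_s(K)$, $\eps\le\eps_0$ and $|U_0-u_0|\le\eps$. Assume
  \eqref{eq:method} and \eqref{eq:beta}, with uniform steps $\kk\le1$ and
  blocks as just described. Then $\mathcal E=\max_m\|U_m-u(t_m)\|$ satisfies
  \[
    \|\mathcal E\|_{L^2}\le C_T\Bigl(\kk^r+\frac{\eps}{\sqrt{\HH}}\Bigr),
    \qquad
    \mathcal E\le C_T\Bigl(\kk^r+\frac{\eps}{\HH}\Bigr)
    \quad\text{for all shifts},
  \]
  where $\HH=\max\{\kk,\eps^{1/(s+1)}\}$ and $C_T$ depends only on $N$, $s$,
  $K$ and $T$.
\end{corollary}
\begin{proof}
  Let $H=B\kk$ and $Q=\max_n\|\sum_{j\le n}\rho_j\|$, where the maximum runs
  over the at most $T/H$ complete blocks. The map $\varphi_{T_j,T_{j-1}}-\id$
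  is $CH$-Lipschitz. Summing the errors of the blocks gives
  \[
    \|U^n-u(T_n)\|\le C\eps+CT\kk^r+Q+CH\sum_{j<n}\|U^j-u(T_j)\|.
  \]
  Gronwall's inequality, followed by Lemma~\ref{lem:block} and
  \eqref{eq:local} at interior nodes, shows that
  $\mathcal E\le C_T(\kk^r+\eps\log(e/H)+Q)$. By \eqref{eq:block} and Doob's
  inequality,
  \[
    Q\le CT\eps/H, \qquad
    \|Q\|_{L^2}\le C\eps\sqrt{T/H}+CT\eps\log(e/H).
  \]
  Since $\log(e/H)\le2/\sqrt H$, both claims hold with $H$ in place of $\HH$.

  A block of $2B$ steps is not admissible, so
  $2H>\min\{\eps^{1/(s+1)},\eps\kk^{-r}\}$. With $H\ge\kk$, this gives
  $1/H\le2/\HH+2\kk^r/\eps$. Therefore $\eps/H\le2\eps/\HH+2\kk^r$ and
  \[
    \frac{\eps}{\sqrt H}\le\frac{\sqrt2\,\eps}{\sqrt{\HH}}+\sqrt{2\eps\kk^r}
    \le\frac{3\eps}{\sqrt{\HH}}+\kk^r. \qedhere
  \]
\end{proof}

\begin{remark}
  The Lorenz and van der Pol fields studied in \cite{KL} belong to every
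  $\FF_s$ after a smooth cut-off outside a large ball. On a fixed interval,
  and for any $\eta>0$, a large enough $s$ therefore gives every Runge--Kutta
  method of order $r\ge1$ the error $O(\kk^r+\eps^{1-\eta})$ as
  $\kk,\eps\to0$. The constant depends on $\eta$ and $T$.
\end{remark}

\section{Limits of computability}
\label{sec:lower}

We now show that no other use of the storage improves the rates of
Corollary~\ref{cor:uniform}. A \emph{marching scheme with $W$ states}, on a
uniform partition with step $\kk$, is a recursion
\[
  q_0=\Gamma_0(u_0,\omega), \qquad
  q_m=\Gamma_m\bigl(q_{m-1},f|_{\real^N\times[t_{m-1},t_m]},\omega\bigr),
  \qquad q_m\in\{1,\dots,W\}.
\]
Its output $U(T)$ is a function of $q_M$, of $\omega$, and of $f$ on the last
time interval. The seed $\omega$ has any distribution that does not depend on
the problem, and it is not counted as storage. The scheme is
\emph{deterministic} if it does not use $\omega$. The maps are measurable in
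$(u_0,\omega)$ and otherwise arbitrary. In particular, the arithmetic within a
step may be exact, and the state may encode compensation terms or past values.

\begin{theorem}[Optimality] \label{th:lower}
  Let $f_0$ be smooth on $\real^N\times[0,T]$, and bounded together with each
  of its derivatives. Let $O\subset\real^N$ be nonempty, open and bounded, and
  let $s\ge1$, $\nu>0$ and $A\ge1$. Consider the problems
  \[
    \mathcal P=\{(f,u_0): f-f_0\in\FF_s(\nu),\ u_0\in O\}.
  \]
  There is $c>0$, independent of $\eps$ and $\kk$, with the following
  property. If $\HH=\max\{\kk,\eps^{1/(s+1)}\}\le\min\{1,T\}/8$, then every
  marching scheme with at most $(A/\eps)^N$ states satisfies
  \[
    \sup_{\mathcal P}\|U(T)-u(T)\|_{L^2}\ge c\,\frac{\eps}{\sqrt{\HH}},
  \]
  and every deterministic one satisfies
  \[
    \sup_{\mathcal P}\|U(T)-u(T)\|\ge c\,\frac{\eps}{\HH}.
  \]
  If $A$ is large enough and $\eps$ small enough, depending only on
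  $\mathcal P$, both bounds are attained up to a factor independent of $\eps$
  and $\kk$.
\end{theorem}

The proof embeds about $T/\HH$ increments of size $\eps$ in the right-hand
side. We first show that a scheme with few states cannot keep track of their
sum.

\subsection{Summation with finitely many states}

The input consists of $X_0\in[0,n]^N$ and increments
$\xi_1,\dots,\xi_J\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$, where the
$\mathbf e_k$ are the coordinate vectors. Put $X_j=X_0+\xi_1+\dots+\xi_j$. An
\emph{adder with $W$ states} computes $q_0$ from $X_0$, then
$q_j\in\{1,\dots,W\}$ from $(q_{j-1},\xi_j)$, and finally an estimate $X^*$ of
$X_J$ from $q_J$. Its maps are deterministic and may depend on $j$.

For the worst case we use the potential function of Wang \cite{Wang}, with a
continuous initial value.

\begin{lemma} \label{lem:worst}
  If $W\le n^N/2$, every adder has $\sup\|X^*-X_J\|\ge J/(4N)$, where the
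  supremum is over all inputs.
\end{lemma}
\begin{proof}
  To each state reachable at stage $j$, attach the smallest box
  $\prod_k[a_k,b_k]$ containing $X_j$ for all inputs that lead to it. The
  boxes of each stage cover $[0,n]^N$. Each box, and each of its translates by
  an $\mathbf e_k$, lies in a box of the next stage. For $y\in[0,n]^N$, let
  $\phi_j(y)\ge0$ be the maximum of $\sum_k(b_k-y_k)$ over the boxes of stage
  $j$ that contain $y$. Then $\phi_{j+1}\ge\phi_j$.

  If a maximising box has $y_k\ge a_k+1$ for some $k$, its translate by
  $\mathbf e_k$ contains $y$, and $\phi_{j+1}(y)\ge\phi_j(y)+1$. This can fail
  only within $W$ unit cubes, which cover at most half of $[0,n]^N$. By
  averaging, some $y$ avoids these cubes at $J/2$ or more of the stages
  $0,\dots,J-1$. Thus $\phi_J(y)\ge J/2$, and some final box has an edge of
  length at least $J/(2N)$. All inputs leading to its state receive the same
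  estimate.
\end{proof}

This argument does not apply to the mean square error. For that, let the
$\xi_j$ be independent, equal to $0$ with probability $1/2$ and to each
$\pm\mathbf e_k$ with probability $1/(4N)$. For functions on $\real^N$, define
\[
  P\phi(x)=\Ex\,\phi(x-\xi_1), \qquad
  D_k\phi(x)=\phi(x+\mathbf e_k/2)-\phi(x-\mathbf e_k/2).
\]
We need a weak-type estimate for the discrete heat equation. Its proof is a
time-stepping version of the obstacle, or divisible sandpile, decomposition
that Ouyang, Spector and Stockdale \cite{OSS} used for Riesz transforms.

\begin{lemma} \label{lem:weak}
  Let $g_0,\dots,g_J\ge0$ be integrable on $\real^N$, and let
  $G_j=PG_{j-1}+g_j$ with $G_{-1}=0$. For all $k,l$ and $\lambda>0$,
  \[
    \sum_{j=0}^J\vol\{|D_kD_lG_j|>\lambda\}
    \le\frac{20N^2}{\lambda}\sum_{j=0}^J\int g_j.
  \]
\end{lemma}
\begin{proof}
  Put $\Sigma=\sum_j\int g_j$. Starting from $w_{-1}=v_{-1}=0$, define
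  \[
    b_j=\min\{\lambda,Pw_{j-1}+g_j\}, \qquad
    w_j=Pw_{j-1}+g_j-b_j, \qquad
    v_j=Pv_{j-1}+b_j.
  \]
  Then $G_j=v_j+w_j$, $w_j\ge0$ and $0\le b_j\le\lambda$. Since $P$ preserves
  integrals, $\sum_j\int b_j=\Sigma-\int w_J\le\Sigma$. Where $w_j>0$ we have
  $b_j=\lambda$, so $\sum_j\vol\{w_j>0\}\le\Sigma/\lambda$. As $D_kD_lw_j$ is
  a combination of four translates of $w_j$,
  \begin{equation} \label{eq:bad}
    \sum_j\vol\{D_kD_lw_j\ne0\}\le4\Sigma/\lambda.
  \end{equation}

  The Fourier symbol of $P$ is
  $\hat P(\zeta)=1-N^{-1}\sum_i\sin^2(\zeta_i/2)\in[0,1]$. The symbol of
  $D_kD_l$ has modulus at most $4N(1-\hat P)$. Moreover,
  $\hat v_j=\sum_{i\le j}\hat P^{j-i}\hat b_i$ and
  $\sum_{i\ge0}(1-\hat P)\hat P^i\le1$. Young's inequality in the index $j$ and
  Plancherel's theorem give
  \[
    \sum_j\int|D_kD_lv_j|^2\le16N^2\sum_j\int b_j^2\le16N^2\lambda\Sigma.
  \]
  Chebyshev's inequality and \eqref{eq:bad} now give the claim.
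\end{proof}

\begin{lemma} \label{lem:mean}
  Let $X_0$ be uniform on $[0,n]^N$ and independent of the $\xi_j$. If
  $W\le(n/16)^N$ and $J+2\le n/4$, then every adder satisfies
  \[
    \Ex\|X^*-X_J\|^2\ge\frac{J+1}{80\cdot2^NN^5}.
  \]
\end{lemma}
\begin{proof}
  Let $\tilde X_j=\Ex[X_j\mid q_j]$. It suffices to bound
  $\mathcal V=\Ex\|X_J-\tilde X_J\|^2$ from below. Put
  $\eta_0=X_0-\tilde X_0$ and $\eta_j=\tilde X_{j-1}+\xi_j-\tilde X_j$ for
  $j\ge1$. Since $\xi_j$ is independent of $(X_{j-1},q_{j-1})$,
  \[
    \Ex[X_{j-1}-\tilde X_{j-1}\mid q_{j-1},\xi_j]=0.
  \]
  Both $q_j$ and $\eta_j$ are functions of $(q_{j-1},\xi_j)$. Hence the sum
  $X_j-\tilde X_j=(X_{j-1}-\tilde X_{j-1})+\eta_j$ is orthogonal, and
  \begin{equation} \label{eq:pythagoras}
    \Ex[\eta_j\mid q_j]=0, \qquad
    \mathcal V=\sum_{j=0}^J\Ex\|\eta_j\|^2.
  \end{equation}

  We compare smoothed versions of the laws of $X_j$ and $\tilde X_j$. Let
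  $I_k\phi(x)=\int_{-1/2}^{1/2}\phi(x+t\mathbf e_k)\dt$, so that
  $\partial_kI_k=D_k$. Take a smooth probability density $\kappa_0$ supported
  in $[-1,1]^N$, and put $\kappa=I_1^2\cdots I_N^2\kappa_0$. Then $\kappa$ is a
  probability density supported in $[-2,2]^N$, and
  $\partial_k\partial_l\kappa=D_kD_l\kappa_{kl}$ for probability densities
  $\kappa_{kl}$. Define
  \[
    F_j(x)=\Ex\,\kappa(x-X_j)-\Ex\,\kappa(x-\tilde X_j), \qquad F_{-1}=0.
  \]
  By the independence of $\xi_j$,
  \[
    F_j(x)-PF_{j-1}(x)
    =\Ex\bigl[\kappa(x-\tilde X_j-\eta_j)-\kappa(x-\tilde X_j)\bigr].
  \]
  Apply Taylor's formula in $\eta_j$. The linear term vanishes by
  \eqref{eq:pythagoras}, which leaves
  $F_j-PF_{j-1}=\sum_{k,l}D_kD_lg_j^{kl}$ with
  \[
    g_j^{kl}(x)=\Ex\int_0^1(1-t)\,\eta_{j,k}\,\eta_{j,l}\,
    \kappa_{kl}(x-\tilde X_j-t\eta_j)\dt.
  \]
  Here $\sum_{j,k,l}\int|g_j^{kl}|\le N\mathcal V/2$. Split each $g_j^{kl}$
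  into its positive and negative parts. Since $P$ commutes with the $D_k$, we
  may apply Lemma~\ref{lem:weak} to each of the resulting $2N^2$ sequences at
  level $\lambda/(2N^2)$. This gives
  \begin{equation} \label{eq:levelset}
    \sum_{j=0}^J\vol\{|F_j|>\lambda\}\le20N^5\mathcal V/\lambda.
  \end{equation}

  On the other hand, $|X_j-X_0|+2\le n/4$ implies that
  $\Ex\,\kappa(x-X_j)=n^{-N}$ on $[n/4,3n/4]^N$. The variable $\tilde X_j$
  takes at most $W$ values, so $\Ex\,\kappa(x-\tilde X_j)$ vanishes outside a
  set of volume $4^NW\le(n/4)^N$. Thus $F_j=n^{-N}$ on a set of volume at
  least $\frac12(n/2)^N$, for each $j$. Taking $\lambda=n^{-N}/2$ in
  \eqref{eq:levelset} proves the lemma.
\end{proof}

\subsection{Application to the initial value problem}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
  Constants in this proof may depend on $\mathcal P$ and $A$, but not on
  $\eps$ or $\kk$. Let $\varphi^0$ be the flow of $f_0$, and put
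  $Z(u,t)=(\partial_u\varphi^0_{T,t}(u))^{-1}$. By the variational equations,
  $Z$ and each of its derivatives are bounded. Consider right-hand sides
  \[
    f(u,t)=f_0(u,t)+Z(u,t)\,d(t).
  \]
  Since $\partial_t\varphi^0_{T,t}+(\partial_u\varphi^0_{T,t})f_0=0$, the
  solution of \eqref{eq:ode} satisfies
  $\frac{\mathrm d}{\mathrm dt}\varphi^0_{T,t}(u(t))=d(t)$. Therefore
  \begin{equation} \label{eq:sum}
    u(T)=\varphi^0_{T,0}(u_0)+\int_0^Td(t)\dt.
  \end{equation}

  Let $L\in[\HH,2\HH]$ be a multiple of $\kk$, and put $J=\floor{T/L}-1$. As
  $T/L\ge4$, we have $T/(4\HH)\le J\le T/\eps$. Fix $\psi\in C_c^\infty(0,1)$
  with integral one, and set
  \[
    d(t)=\frac{\sigma}{L}\sum_{j=1}^J\xi_j\,\psi\Bigl(\frac tL-j+1\Bigr),
    \qquad \sigma=c_0\eps.
  \]
  For $0\le k\le s$, we have
  $\|d^{(k)}\|\le C\sigma L^{-k-1}\le Cc_0$, because
  $\eps^{1/(s+1)}\le L\le1$. Hence $f-f_0\in\FF_s(\nu)$ if the constant $c_0$
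  is small.

  The open set $\varphi^0_{T,0}(O)$ contains a cube $x_*+[0,\ell]^N$. Put
  $n=\ell/\sigma$, and for $X_0\in[0,n]^N$ define $u_0\in O$ by
  $\varphi^0_{T,0}(u_0)=x_*+\sigma X_0$. By \eqref{eq:sum},
  \[
    u(T)=x_*+\sigma X_J.
  \]
  Decreasing $c_0$ if necessary, we have $(A/\eps)^N\le(n/16)^N$ and
  $J+2\le n/4$.

  On $[(j-1)L,jL]$, the function $f$ depends on the input only through
  $\xi_j$. On $[JL,T]$, which contains the last step, it equals $f_0$. For each
  fixed seed, the states of the scheme at the times $jL$ therefore form an
  adder, with estimate $X^*=(U(T)-x_*)/\sigma$. For a deterministic scheme,
  Lemma~\ref{lem:worst} gives a worst-case error of at least
  $\sigma J/(4N)\ge c\eps/\HH$. In general, apply Lemma~\ref{lem:mean} for each
  seed and integrate over the seed. The squared error, averaged over inputs
  and seed, is at least $c\sigma^2J\ge c'\eps^2/\HH$. By Fubini's theorem, the
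  same lower bound holds for the supremum over inputs of the mean square
  error.

  For the converse, use \eqref{eq:scheme} with $\beta_m=0$ and
  $\Psi_m=\varphi_{t_m,t_{m-1}}$. Then \eqref{eq:method} holds for every $r$,
  with one $K$ for all of $\mathcal P$, and we choose $r$ with $\kk^r\le\eps$.
  The maps $\chi_{m-1}$, $\Psi_m$ and $\chi_m$ depend only on the restriction
  of $f$ to $[t_{m-1},t_m]$, so this is a marching scheme.
  Corollary~\ref{cor:uniform} gives the two upper bounds, with random and with
  fixed shifts respectively. It also shows that the $Y_m$ stay in a bounded
  set depending only on $\mathcal P$. They thus take at most $(A/\eps)^N$
  values if $A$ is large.
\end{proof}

\begin{remark}
  The exact flow is used only to remove the discretisation error. Any method
  that satisfies \eqref{eq:method} uniformly on $\mathcal P$, and evaluates
  $f$ only on the current time interval, attains the randomised bound as soon
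  as $\kk^r\le\eps/\sqrt{\HH}$.
\end{remark}

\begin{remark}
  For $\kk\le\eps^{1/(s+1)}$, the two optimal errors are $\eps^{s/(s+1)}$ and
  $\eps^{(2s+1)/(2s+2)}$. The first is the classical minimum of
  $\kk^s+\eps/\kk$. The second is what one gets by formally balancing
  $\eps/\sqrt{\kk}$ against the order $s+\frac12$ of randomised integrators
  \cite{HeinrichMilla}. Such balances concern one method at one step size. The
  results above show that these accuracies persist for all smaller steps, and
  that no marching scheme with such steps improves on them.
\end{remark}

\section{Conclusions}

For non-stiff problems with $f\in\FF_s$, the growth of the round-off error
like $\kk^{-1/2}$ can be stopped at $\kk=\eps^{1/(s+1)}$ without a second
stored vector. The resulting estimate keeps the a~posteriori form of
\cite{KL}, and its only randomness is one shift per block, drawn by the
algorithm. Its dependence on the precision and the step size is optimal among
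marching schemes with the same storage. This optimality is a worst-case
statement over time-dependent perturbations on a fixed interval. We have not
shown that the dependence on the stability factors is optimal, and we have not
treated stiff problems.

\end{document}
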